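# Optimal Scalar Quantization for Location Estimation over an Exponentially Large Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a location parameter $\mu\in[-A,A]$ from $n$ measurements, each quantized to $N$ levels by a quantizer that may depend on the previous outputs. The noise density is known and has finite Fisher information and a finite moment of some positive order. For fixed $N$ and $A=e^{nR}$ with $0\le R<\log N$, we determine the exact asymptotic minimax mean squared error. It is governed by the largest Fisher information of a mixture of $N$-level quantizers with average output entropy at most $\log N-R$. Thus the best performance available on a bounded range survives until $R$ reaches the entropy deficit of the optimal quantizer, and no further. For Gaussian noise, this critical exponent tends to $0.312$ bit as $N$ grows. Quantizers with interval cells behave differently: they lose exactly a fraction $R/\log N$ of their Fisher information. We also obtain the exact trade-off between the error and the exponential growth rate of the number of thresholds.

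## I. Introduction

A sensor that sends only a few bits per measurement must use them for two purposes. The fusion center has to find the region where the parameter lies, and it has to average the noise inside that region. These tasks are usually called localization and refinement. When the range of the parameter is much wider than the noise, both can require a substantial part of the communication budget.

Refinement is described by the Fisher information (FI) of a quantized measurement. Cabral Farias and Brossier [1] derive the high-resolution density of quantization intervals that maximizes it, and find a loss that decreases exponentially with the number of bits. Their thresholds depend on the parameter, so they adjust them with feedback, as in [2]. The increments of their location recursion are $O(1/k)$ at step $k$. It can therefore correct an initial error of at most $O(\log n)$. This leaves open how large an initial error is compatible with the optimal FI.

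If the cells need not be intervals, the FI is maximized by quantizing the score [3]. Exact asymptotic errors for adaptive one-bit estimation are obtained in [4] for a class of symmetric log-concave densities, and in [5] with an unknown scale. Lower bounds based on quantized FI are developed in [6]. The exact constants in [4], [5] concern situations where localization takes a negligible fraction of the samples.

The cost of localization is studied by Cai and Wei [7]. For Gaussian noise and no feedback, they determine the minimax error for every range and bit budget up to constant factors, using separate bits for localization and refinement. For nonparametric moment classes, Lau and Scarlett [8] obtain order-optimal one-bit sample complexities with an additive localization term. Non-adaptive counterparts appear in [9], [10]. Bounds up to constant factors cannot decide whether the two costs really add.

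This work determines the exact constant for schemes with feedback and a known noise density satisfying (1) below, when $\log A$ is proportional to $n$. The costs add for the interval quantizers of [1], but they need not add for general quantizers. The outputs of an optimal quantizer are usually not equiprobable, and their unused entropy can carry the coarse position of the parameter. We construct a scheme that does this by relabeling the cells, and we prove a matching lower bound. The results are then applied to the generalized Gaussian and Student t distributions considered in [1].

Several ingredients come from earlier work. Entropy-constrained quantizers for estimation are studied in [11], and joint constraints on entropy and number of levels in [12]. Here all messages have fixed length, and the entropy constraint is a consequence of the range. Carrying a message inside a compressed description is the idea of joint embedding and compression [13]. Our schemes also use confirmation and retransmission, as in [14], and search with backtracking, as in [15].

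## II. Asymptotic Limits

The measurements are $Y_k=\mu+Z_k$, $k=1,\dots,n$, with $\mu\in[-A,A]$ and $A\ge1$. The $Z_k$ are independent copies of a variable $Z$ with known density $f$ and distribution function $F$. Throughout the paper, $f$ is locally absolutely continuous and

$$
I_c=\int\frac{f'^2}{f}<\infty,\qquad \mathbb E|Z|^\alpha<\infty\ \text{ for some }\alpha>0. \tag{1}
$$

The score is $S=-f'(Z)/f(Z)$. Logarithms are natural unless values are given in bits.

A *quantizer* is a Borel map $Q:\mathbb R\to\mathbb Z_N$, with $N\ge2$. It has *at most $K$ thresholds* if the line can be cut into $K+1$ intervals on each of which $Q$ is constant. The case $K=N-1$ gives the *interval quantizers* of [1]. We write $K=\infty$ when all quantizers are allowed.

A *scheme* produces outputs $i_k=Q_k(Y_k)$, where $Q_k$ may depend on $i_1,\dots,i_{k-1}$, and then an estimate $\hat\mu$ based on $\mathbf i=(i_1,\dots,i_n)$. The quantizers and the estimate may also depend on a random seed independent of the noise. Define

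$$
\mathcal E_n(A,K)=\inf\ \sup_{|\mu|\le A}\mathbb E(\hat\mu-\mu)^2,
$$

where the infimum is over schemes whose quantizers have at most $K$ thresholds. We address two questions:

i) What is the limit of $n\mathcal E_n$ when $A$ grows exponentially with $n$?

ii) How fast can $A$ grow without changing this limit?

### Fisher information under an entropy constraint

For a quantizer $Q$, let $p_i(u)=\mathbb P(Q(Z+u)=i)$ and $p_i=p_i(0)$. By Cauchy–Schwarz, $f'$ is integrable. Hence $p_i(u)$ is continuously differentiable, with derivative $\dot p_i=\mathbb E[S\,\mathbf 1\{Q(Z)=i\}]$ at zero. In particular, $\mathbb ES=0$. The FI and the entropy of $Q$ are

$$
I(Q)=\sum_{i:\,p_i>0}\frac{\dot p_i^2}{p_i},\qquad H(Q)=-\sum_{i:\,p_i>0}p_i\log p_i .
$$

As in [1], the loss of FI is a quantization error of the score:

$$
I_c-I(Q)=\min_{c_0,\dots,c_{N-1}}\mathbb E\big(S-c_{Q(Z)}\big)^2 . \tag{2}
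$$

Let $\mathcal C_N$ be the set of all pairs $(H(Q),I(Q))$. This set is compact. Indeed, the values of finitely many finite atomless measures on the cells of an $N$-cell partition range over a compact set [16]. Applied to $f$ and to the positive and negative parts of $f'$, this shows that the vectors $(p_i,\dot p_i)_i$ form a compact set. Both $H$ and $I$ are continuous on it, because $\dot p_i^2/p_i\le\mathbb E[S^2\mathbf 1\{Q(Z)=i\}]$ tends to zero with $p_i$.

We can therefore define, for $h\ge0$,

$$
\mathcal I_N(h)=\max\{y:\ (x,y)\in\operatorname{conv}\mathcal C_N,\ x\le h\}. \tag{3}
$$

This function is concave and nondecreasing, and so is continuous for $h>0$. We also put $I_N=\max_Q I(Q)$, and let $I_N^{\rm int}$ be the supremum over interval quantizers. The latter is the quantity approximated in [1]. A single threshold at a point where $f>0$ has positive FI, so $I_N^{\rm int}>0$ and $\mathcal I_N(h)>0$ for $h>0$.

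*Remark 1.* Let $\kappa\ge0$ and $c_i=\dot p_i/p_i$. Replace $Q$ by the rule that selects the first label minimizing $(S-c_i)^2-\kappa\log p_i$. By (2), and because entropy is at most cross-entropy, this does not decrease $I(Q)-\kappa H(Q)$. The new cells are intervals of the score. In particular, $I_N=I_N^{\rm int}$ when the score is monotone.

### First inequality: Fisher information

Give $\mu$ the prior density $w(\mu)=A^{-1}\cos^2(\pi\mu/2A)$ on $[-A,A]$. It satisfies $w\le1/A$ and $\int w'^2/w=\pi^2/A^2$. Let $D$ be the mean squared error (MSE) of a scheme under this prior. The maximum MSE is at least $D$. By conditioning on the seed, it suffices to bound $D$ for deterministic schemes.

Let

$$
\bar I_k=\mathbb E\,I\big(Q_k(\mu+\cdot)\big),\qquad \bar H_k=\mathbb E\,H\big(Q_k(\mu+\cdot)\big),
$$

where the expectations are over $\mu$ and the previous outputs. Jensen's inequality gives $\bar I_k\le\mathcal I_N(\bar H_k)$.

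The probability of each output sequence is a product of continuously differentiable functions of $\mu$. Its score is a sum of conditionally centered, and hence orthogonal, terms. The FI of $\mathbf i$, averaged over the prior, is therefore $\sum_k\bar I_k$. The van Trees inequality [17] bounds $1/D$ by the average FI plus $\int w'^2/w$, for a smooth prior vanishing at its endpoints. Thus

$$
\frac1D\le\sum_{k=1}^n\bar I_k+\frac{\pi^2}{A^2}. \tag{4}
$$

### Second inequality: entropy

The differential entropy of $\mu$ is at least $\log A$. Given $\mathbf i$, it is at most $\frac12\log(2\pi eD)$. The difference between these two entropies is the mutual information of $\mu$ and $\mathbf i$, which also equals the entropy of $\mathbf i$ minus its conditional entropy given $\mu$. The former is at most $n\log N$, and the latter is $\sum_k\bar H_k$. Consequently,

$$
\sum_{k=1}^n\bar H_k\le n\log N-\log A+\tfrac12\log(2\pi eD). \tag{5}
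$$

If $D\le1/(2\pi e)$, the last term can be dropped. Combining (4), (5) and the concavity of $\mathcal I_N$, we obtain for every $n$ and $1\le A\le N^n$

$$
\mathcal E_n(A,\infty)\ge\min\left\{\frac1{2\pi e},\ \frac1{n\,\mathcal I_N\!\left(\log N-\frac{\log A}{n}\right)+\pi^2/A^2}\right\}. \tag{6}
$$

Inequality (5) also gives $D\ge A^2N^{-2n}/(2\pi e)$, so the error cannot tend to zero when $A\ge N^n$.

### Effect of the number of thresholds

Suppose that $K<\infty$ and $A\le N^n$, and put

$$
k_0=\max\left\{0,\left\lfloor\log_N\frac{A}{Kn^2}\right\rfloor\right\}.
$$

We show that the first $k_0$ outputs carry little FI. Assume $k_0\ge1$. All the quantizers that can occur up to time $k_0$ have at most $KN^{k_0}$ thresholds in total. The prior probability that $\mu$ is within distance $n$ of one of them is at most $2nKN^{k_0}/A\le2/n$.

For every other $\mu$ and every $k\le k_0$, the quantizer $Q_k(\mu+\cdot)$ has a single label $i$ on $[-n,n]$. Put $e_n=\mathbb E[S^2\mathbf 1\{|Z|>n\}]$, which tends to zero. The other labels contribute at most $e_n$ to the FI. Since $\mathbb ES=0$, we have $\dot p_i^2\le e_n(1-p_i)$, and $p_i\ge1/2$ for large $n$. The FI is thus at most $2e_n$, and

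$$
\sum_{k\le k_0}\bar I_k\le2ne_n+2I_c=o(n).
$$

We apply (4), and use (5) for the remaining outputs. Either $D>1/(2\pi e)$, or

$$
\frac1D\le(n-k_0)\,\mathcal I_N\!\left(\frac{n\log N-\log A}{n-k_0}\right)+o(n). \tag{7}
$$

For interval quantizers, $\bar I_k\le I_N^{\rm int}$ gives

$$
\frac1D\le(n-k_0)I_N^{\rm int}+o(n). \tag{8}
$$

The remainders do not depend on the scheme.

### Asymptotic expression for the minimax error

Inequalities (6)–(8) prove the lower bounds in the following theorem. The matching schemes are constructed in Sec. IV.

**Theorem 1.** *Assume (1) and fix $N\ge2$. Let $A_n\ge1$ satisfy $n^{-1}\log A_n\to R$, with $0\le R<\log N$.*

*(a) For unrestricted quantizers,*

$$
\lim_{n\to\infty}n\,\mathcal E_n(A_n,\infty)=\frac1{\mathcal I_N(\log N-R)}. \tag{9}
$$

*(b) For interval quantizers,*

$$
\lim_{n\to\infty}n\,\mathcal E_n(A_n,N-1)=\frac1{(1-R/\log N)\,I_N^{\rm int}}. \tag{10}
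$$

*(c) If $K_n\to\infty$ and $n^{-1}\log K_n\to\rho\in[0,R]$, then*

$$
\lim_{n\to\infty}n\,\mathcal E_n(A_n,K_n)=\frac1{\varphi\,\mathcal I_N\big((\log N-R)/\varphi\big)},\qquad \varphi=1-\frac{R-\rho}{\log N}. \tag{11}
$$

This answers the first question. We call the denominators the *effective FI*. For the second question, define

$$
R_N=\log N-\min\{H(Q):I(Q)=I_N\}. \tag{12}
$$

A mixture has FI $I_N$ only if all its components do. Hence $\mathcal I_N(\log N-R)=I_N$ if and only if $R\le R_N$. The theorem has three consequences.

- With unrestricted quantizers, the full information $I_N$ is attained exactly when $R\le R_N$. We call $R_N$ the *free exponent*.
- With interval quantizers, no positive exponent is free. Localization consumes $\log_NA+o(n)$ samples.
- A subexponential number of thresholds does not remove this cost: at $\rho=0$, the effective FI is $(1-R/\log N)I_N$.

## III. Application of the Results

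We first evaluate $R_N$ at high resolution. The entropy approximation behind the next statement is classical [18]. We include a proof because (12) requires it for exactly optimal quantizers.

**Proposition 1.** *Suppose that $S$ has an almost everywhere continuous density $g$, and that $\mathbb E|S|^{2+\epsilon}$ and $\int g^{1+\epsilon}$ are finite for some $\epsilon>0$. Let $\lambda=g^{1/3}/\int g^{1/3}$. Then*

$$
\lim_{N\to\infty}R_N=\int g\log\frac g\lambda . \tag{13}
$$

*Proof.* By (2), $L_N=I_c-I_N$ is the least MSE of an $N$-level quantizer of $S$. The moment assumption gives [19, Thm. 6.2]

$$
N^2L_N\to\frac1{12}\Big(\int g^{1/3}\Big)^3<\infty. \tag{14}
$$

Take any $Q$ with $I(Q)=I_N$. Since $L_N$ is strictly decreasing, $Q$ has $N$ distinct centroids and almost surely assigns $S$ to the nearest one. Let $p_N(s)$ and $v_N(s)$ be the probability and the conditional variance of the score interval containing $s$. With $U_N=Np_N(S)$,

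$$
\log N-H(Q)=\mathbb E\log U_N,\qquad \mathbb E[1/U_N]=1,\qquad L_N=\mathbb E\,v_N(S).
$$

Let $s$ be a continuity point with $g(s)>0$. Since $L_N\to0$, the centroids become dense near $s$, and its cell shrinks to $s$. Therefore $\omega_N=\min\{1,12g^2v_N/p_N^2\}$ tends to $1$ at $s$.

Put $\zeta_N=Np_N\lambda/g$ on $\{g>0\}$. Then $\int\lambda/\zeta_N=1$, and (14) gives $\limsup\int\omega_N\zeta_N^2\lambda\le1$. Hence

$$
\limsup_{N\to\infty}\int\Big(\omega_N\zeta_N^2+\frac2{\zeta_N}-3\omega_N^{1/3}\Big)\lambda\le0 .
$$

The integrand is nonnegative by the arithmetic–geometric mean inequality, so it tends to zero in $\lambda$-measure. This forces $\zeta_N\to1$ in $\lambda$-measure. Thus $U_N\to g(S)/\lambda(S)$ in probability.

It remains to pass to expectations. By Chebyshev's inequality, at least half the mass of a cell lies in an interval of length $\sqrt{8v_N}$. Hölder's inequality on that part of the cell gives

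$$
U_N^\epsilon\le2^{1+\epsilon}\,\mathbb E\big[g(S)^\epsilon\mid Q(Z)\big]\,\big(8N^2v_N(S)\big)^{\epsilon/2}.
$$

The variables $1/U_N$, $\mathbb E[g(S)^\epsilon\mid Q(Z)]$ and $N^2v_N(S)$ have bounded means. It follows that $\log U_N$ is bounded in $L^2$, and hence uniformly integrable. ∎

When the score is injective and piecewise smooth, a change of variables turns (13) into

$$
\lim_{N\to\infty}R_N=\int f\log\frac f{\lambda^\star},\qquad \lambda^\star\propto f^{1/3}\,\big|(\log f)''\big|^{2/3}. \tag{15}
$$

Here $\lambda^\star$ is the optimal interval density of [1]. The Kullback–Leibler divergence from $f$ to $\lambda^\star$ is therefore the limiting exponent of the range that can be covered without loss.

*Remark 2.* Fix $R>0$ and let $N$ grow, under the assumptions of Proposition 1. A quantizer with $\lfloor Ne^{-R}\rfloor$ levels has entropy at most $\log N-R$. By (9) and (14), the effective FI is then $I_c-O(N^{-2})$. By (10), interval quantizers lose at least $I_cR/\log N$. The exponential decrease with the number of bits found in [1] thus survives on exponential ranges, but only with non-interval cells.

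### A. Location parameter estimation

*Generalized Gaussian distributions.* Let $f(z)\propto e^{-|z|^\beta}$, with $\beta>1/2$ and $\beta\ne1$. Condition (1) holds. The score $\beta\operatorname{sign}(z)|z|^{\beta-1}$ is injective and has a moment of some order greater than two. Moreover,

$$
\int g^{1+\epsilon}=\int f^{1+\epsilon}\,|(\log f)''|^{-\epsilon}<\infty \tag{16}
$$

for small $\epsilon$, so (15) applies.

Under $f$, the variable $|Z|^\beta$ is Gamma with shape $a=1/\beta$ and scale $1$. Under $\lambda^\star$, it is Gamma with shape $b=(2-a)/3$ and scale $3$. With $\psi=\Gamma'/\Gamma$, we obtain

$$
\lim_{N\to\infty}R_N=(a-b)\psi(a)-\frac{2a}3+b\log3+\log\frac{\Gamma(b)}{\Gamma(a)}. \tag{17}
$$

For Gaussian noise this equals $\frac12\log3-\frac13$, or about $0.312$ bit.

For Laplacian noise ($\beta=1$), the score takes only the values $\pm1$. Remark 1 with $\kappa=1/\log2$ gives $I(Q)\le H(Q)/\log2$, and the sign quantizer has $I(Q)=I_c=1$. Thus, for every $N$,

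$$
\mathcal I_N(h)=\min\{1,h/\log2\},\qquad R_N=\log(N/2).
$$

*Student t distributions.* With $\beta>0$ degrees of freedom, (1) holds and the score $(\beta+1)z/(\beta+z^2)$ is bounded. Each score value has at most two preimages, so the left side of (16) is at most $2^\epsilon$ times its right side. The derivative of the score has simple zeros and decays as $z^{-2}$, so that integral is finite for small $\epsilon$. Proposition 1 applies.

In the Cauchy case, $g(s)=1/(\pi\sqrt{1-s^2})$ and $\mathbb E\log(1-S^2)=-2\log2$. With $\mathrm B$ the Beta function,

$$
\lim_{N\to\infty}R_N=\log\frac{\mathrm B(1/2,5/6)}\pi+\frac23\log2, \tag{18}
$$

or about $0.179$ bit.

*Results for the Gaussian distribution.* For unit variance, $S=Z$. The optimal quantizer is the Lloyd–Max quantizer, which is unique [19, Thm. 5.1]. Table I evaluates (9), (10) and (12) using its numerical distortions and entropies from [20].

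**Table I.** Free exponent, and loss of effective FI at $R=R_N$, for standard Gaussian noise ($I_c=1$).

| Bits per sample | $R_N$ (bits) | Loss, unrestricted cells | Loss, interval cells |
|---|---|---|---|
| 1 | 0 | 0.363 | 0.363 |
| 2 | 0.089 | 0.117 | 0.157 |
| 3 | 0.175 | 0.0345 | 0.091 |
| 4 | 0.235 | 0.0095 | 0.068 |
| 5 | 0.270 | 0.0025 | 0.056 |

Although $R_2=0$, separating the two tasks is suboptimal even with one bit. A threshold at $1.227$ has entropy just below half a bit and FI about $0.361$. At $R=\frac12\log2$, the effective FI in (9) is at least this value, while (10) gives $1/\pi\approx0.318$.

### B. Scale parameter estimation

Let $Y_k=\delta Z_k$, with generalized Gaussian or Student t noise and any $\beta>0$. The sign of $Y_k$ is independent of $|Y_k|$ and its law does not involve $\delta$, so it can be included in the seed for the lower bound. The variables $\log|Y_k|$ form a location model with parameter $\log\delta$, whose noise $\log|Z|$ satisfies (1).

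Theorem 1(a) therefore gives the minimax MSE of $\log\delta$ over $|\log\delta|\le A_n$. The corresponding range of $\delta$ is doubly exponential in $n$.

For generalized Gaussian noise, the score $\beta|Z|^\beta-1$ is an affine function of a Gamma variable. Proposition 1 gives (17) with $a=1/\beta$ and $b=(2+a)/3$, or about $1.133$ bits in the Gaussian case. For Cauchy noise, the score again has the arcsine density, and the limit is (18).

## IV. The Adaptive Approach

We now prove the upper bounds in Theorem 1. The main difficulty is that a localization mistake can cost $4A^2$. An error probability of $e^{-cn}$ with small $c$ is therefore insufficient, and the noise may have heavy tails.

We write $A=A_n$ and take $n$ large. The letter $c$ denotes positive constants independent of $n$ and $\mu$, and all remainders are uniform in $\mu$. Each step uses a fixed set of fresh samples, and unused samples are discarded. Final estimates are projected onto $[-A,A]$.

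Put

$$
T=\exp(n^{1/4}),\qquad \nu=\lceil n^{4/5}\rceil,\qquad \eta=n^{-1/10}.
$$

Sample $k$ is an *outlier* if $|Z_k|>T$. By (1), this has probability $\varepsilon_n=O(T^{-\alpha})$. Let $G$ be the event that there are at most $\nu$ outliers. Then

$$
\mathbb P(G^c)\le(n\varepsilon_n)^\nu\le\exp(-cn^{21/20}),\qquad\text{so}\quad A^2\,\mathbb P(G^c)=o(1/n). \tag{19}
$$

Our coarse localization procedures will never fail on $G$. Both of the main schemes then use the following two estimators.

**Lemma 1.** *Suppose that $\theta$ lies in a known interval of length at most $T^2$. Let each input $X_k$ be a function of $Z_k$ that equals $\theta+Z_k$ unless sample $k$ is an outlier. Then $O(n^{3/4})$ single-threshold comparisons give an estimate $\tilde\theta$ in that interval with*

$$
\mathbb P(|\tilde\theta-\theta|>2\eta)\le\exp(-cn^{3/10})=o(T^{-4}/n).
$$

*Proof.* Fix $z_0$ with $f(z_0)>0$. If the current interval has midpoint $x$, compare $\lceil\sqrt n\rceil$ inputs with $x+z_0$. Keep the left half if the fraction below this threshold exceeds $F(z_0)$, and the right half otherwise.

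The probability of falling below the threshold is within $\varepsilon_n=o(\eta)$ of $F(z_0+x-\theta)$. If $|x-\theta|\ge\eta$, it therefore differs from $F(z_0)$ by at least $c\eta$, with the sign of $x-\theta$. By Hoeffding's inequality, the wrong half is then kept with probability at most $\exp(-c\sqrt n\,\eta^2)$.

If no such mistake occurs, $\theta$ stays within $\eta$ of the current interval. After $\lceil\log_2(T^2/\eta)\rceil=O(n^{1/4})$ steps, the interval has length at most $\eta$. Take its midpoint and apply a union bound. ∎

**Lemma 2.** *Fix quantizers $Q^{(1)},\dots,Q^{(r)}$ with average FI $\bar I>0$. Let $V_k=Q^{(j_k)}(Z_k+u)$ for $k=1,\dots,m$, where $j_k$ cycles through $1,\dots,r$ and $r$ divides $m$. There is an estimate $\hat u\in[-2\eta,2\eta]$ such that, uniformly for $|u|\le2\eta$,*

$$
\mathbb E(\hat u-u)^2\le\frac{1+o(1)}{m\bar I}.
$$

*Proof.* Replace each output $i$ by the coefficient $\dot p_i/p_i$ of its quantizer, or by zero if $p_i=0$. Let $\xi$ be the average of these numbers. Its mean $\gamma(u)$ does not depend on $m$, is continuously differentiable, and satisfies $\gamma'(0)=\bar I$.

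On $[-2\eta,2\eta]$, the slope of $\gamma$ is $\bar I+o(1)$ and the variance of $\xi$ is $(\bar I+o(1))/m$. Project $\xi$ onto the image of this interval and apply $\gamma^{-1}$. The result satisfies $|\hat u-u|\le|\xi-\gamma(u)|/(\bar I-o(1))$. ∎

### A. Adaptive estimation with interval quantizers

**Lemma 3.** *Let $1\le A'\le A$. Using interval quantizers on $\log_N(A/A')+O(n^{9/10})$ samples, one can compute a point that lies within $A'+2nT$ of $\mu$ whenever $G$ occurs.*

*Proof.* Put $\ell_0=\lceil n^{1/10}\rceil$ and $d_0=\lceil\ell_0^{-1}\log_N(A/A')\rceil$. We maintain a stack of closed intervals

$$
J_0=[-A,A]\supset J_1\supset\dots\supset J_d,\qquad |J_j|=2AN^{-j\ell_0},
$$

starting with $d=0$. A round uses $\ell_0+2$ samples. If $J_d=[x,x']$, test whether the first sample is at least $x-(2d+1)T$ and whether the second is at most $x'+(2d+1)T$.

- If a test fails, remove $J_d$, unless $d=0$.
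- If both tests pass, divide $J_d$ into $N$ equal pieces and keep a piece nearest to the next sample. Perform $\ell_0$ successive subdivisions in this way, and add the result to the stack as $J_{d+1}$.

Call $J_j$ *good* if $\operatorname{dist}(\mu,J_j)\le2jT$, and *bad* otherwise. The interval $J_0$ is good.

Consider a round without outliers. A good interval passes both tests, so only a bad one can be removed. If both tests pass, then $\operatorname{dist}(\mu,J_d)\le(2d+2)T$. Each subdivision keeps the projection of a sample that is within $T$ of $\mu$. The new distance to $\mu$ is thus at most the maximum of the old distance and $T$. The added interval is therefore good.

Let $\Phi$ be the number of good intervals minus the number of bad intervals among $J_1,\dots,J_d$. A round without outliers increases $\Phi$ by one, and any other round decreases it by at most one. After $d_0+2\nu$ rounds, $\Phi\ge d_0$ on $G$.

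Some $J_j$ with $d_0\le j\le n$ is then good. Since $J_j\subset J_{d_0}$ and $|J_{d_0}|\le2A'$, the midpoint of $J_{d_0}$ has the required accuracy. If the stack is too short, output zero. The number of samples is $(\ell_0+2)(d_0+2\nu)$, as claimed. ∎

Apply Lemma 3 with $A'=1$. On $G$, it confines $\mu$ to an interval of length $2+4nT\le T^2$. Apply Lemma 1 on this interval with $\theta=\mu$. Finally, fix a quantizer $Q$ with $I(Q)>0$, send $Q(Y_k-\tilde\theta)$ for the remaining

$$
m=n(1-R/\log N)+o(n)
$$

samples, and take $\hat\mu=\tilde\theta+\hat u$ with $\hat u$ from Lemma 2.

Failure of the search contributes $o(1/n)$ to the MSE, by (19). Failure of the bisection after a successful search causes an error of $O(T^2)$, and also contributes $o(1/n)$. The MSE is thus at most $(1+o(1))/(mI(Q))$. Optimizing over interval quantizers proves Theorem 1(b).

### B. Adaptive estimation with relabeled quantizers

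The next scheme sends the coarse position and the quantized noise in the same outputs. The coarse position selects a codeword, to which the quantizer outputs are added modulo $N$. Decoding the codeword reveals both.

*Choice of quantizers.* Every Borel partition can be approximated in probability under $f$ by partitions into finite unions of intervals. The values of $H$ and $I$ then converge, by the continuity established in Sec. II. Using also rational mixture weights and the continuity of $\mathcal I_N$, we can choose $Q^{(1)},\dots,Q^{(r)}$, each with finitely many thresholds, whose averages satisfy

$$
\bar H<\log N-R,\qquad \bar I>0\ \text{ arbitrarily close to }\mathcal I_N(\log N-R).
$$

We merge cells of probability zero into other cells, so every label in use has positive probability.

Choose $R'$ with $R<R'<\log N-\bar H$, and an integer $B$ with $R'B/(B+1)>R$. Reserve $O(n^{3/4})$ samples for Lemma 1 and $B+1$ groups of $2\nu+1$ samples for votes. From the rest, form $B+1$ blocks of common length $\ell=n/(B+1)-o(n)$, divisible by $r$.

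*Choice of codes.* We use two codes in $\mathbb Z_N^\ell$, each with $M=\lceil e^{\ell R'}\rceil$ words.

The first is designed for the additive noise $V_k=Q^{(j_k)}(Z_k)$. Groups of $r$ symbols form a discrete memoryless channel of capacity $r(\log N-\bar H)$. At every rate below capacity, such a channel has codes with exponentially small maximal error probability [21, Sec. 5.6]. We choose one with error probability at most $e^{-c\ell}$.

Replacing $Z_k$ by $Z_k+u$, with $|u|\le2\eta$, multiplies the probability of each used label by $1+o(1)$. It multiplies the probability of any noise sequence by at most $e^{o(\ell)}$. The same code and decoder therefore have error probability at most $e^{-c\ell/2}$ for all such $u$.

The second code has minimum Hamming distance at least $2\nu+1$. Greedy selection gives at least $N^\ell/(\ell N)^{2\nu}$ words with this separation. This exceeds $M$, because $R'<\log N$.

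*The scheme.* Each measurement is first clipped to $[-A-T,A+T]$. This affects only outliers.

1. **Choose a grid.** Put $\Delta=10T$. A group of $2\nu+1$ sensors report whether $\operatorname{dist}(Y_k,\Delta\mathbb Z)>\Delta/4$. Set $y_0=0$ if the majority say yes, and $y_0=\Delta/2$ otherwise. On $G$, the majority includes a sample that is not an outlier, so

$$
\operatorname{dist}(\mu,y_0+\Delta\mathbb Z)\ge\Delta/4-T>T. \tag{20}
$$

2. **Estimate the position within a grid cell.** Write
$$
\mu=y_0+\Delta W+\theta,\qquad Y_k=y_0+\Delta W_k+X_k,
$$
with integers $W,W_k$ and with $\theta,X_k\in[0,\Delta)$. Under (20), every sample that is not an outlier has $W_k=W$ and $X_k=\theta+Z_k$. Apply Lemma 1 to the $X_k$ to obtain $\tilde\theta$, and put $u=\theta-\tilde\theta$.

3. **Send the grid index together with the quantized noise.** The index $W_k$ has at most $A+3\le M^B$ possible values. Represent it by $B$ digits in $\{1,\dots,M\}$. In block $t\le B$, sensor $k$ selects the word of the first code associated with digit $t$ of $W_k$. If $x_k$ is the symbol of that word at the sensor's position in the block, it sends
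$$
i_k=Q^{(j_k)}(X_k-\tilde\theta)+x_k\pmod N. \tag{21}
$$
The fusion center decodes the digit and subtracts the decoded word from the outputs.

4. **Confirm each digit.** After block $t$, a group of $2\nu+1$ sensors report whether their own digit $t$ equals the decoded one. If the majority agree, the scheme continues. At the first rejection, it abandons refinement and holds no further votes. Blocks $t+1,\dots,B+1$ then carry digits $t,\dots,B$ using the second code, with no quantizer output added, and are decoded by minimum distance.

5. **Form the estimate.** Let $\hat W$ be the decoded grid index, chosen arbitrarily if the digits are invalid. If no rejection occurred, apply Lemma 2 to the $B\ell$ recovered quantizer outputs to obtain $\hat u$. Otherwise put $\hat u=0$. Set
$$
\hat\mu=y_0+\Delta\hat W+\tilde\theta+\hat u .
$$

Every output is an $N$-valued function of one measurement and the previous outputs, so this is an admissible scheme.

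*Mean squared error.* On $G$, every vote in Step 4 is correct, and every block sent with the second code has at most $\nu$ incorrect symbols. Thus $\hat W=W$ on $G$, whether or not the first code is decoded correctly. In particular, $|\hat\mu-\mu|\le|\hat u-u|$ on $G$.

The event $G^c$ contributes $o(1/n)$ to the MSE, by (19). On $G\cap\{|u|>2\eta\}$, the error is $O(T)$. Lemma 1, applied conditionally on any outcome of Step 1 satisfying (20), shows that this event also contributes $o(1/n)$.

Now condition on an outcome of Steps 1 and 2 satisfying (20) and $|u|\le2\eta$. The later noise samples retain their original independent distributions. For the first $B$ blocks, define

$$
V_k=Q^{(j_k)}(Z_k+u),
$$

and let $\hat u^\circ$ be the estimate of Lemma 2 computed from these variables. Let $E$ be the event that an outlier occurs after Step 2, or that in one of these blocks the decoder fails on the correct codeword plus $(V_k)$. Its conditional probability is at most

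$$
n\varepsilon_n+Be^{-c\ell/2}=o(1/n).
$$

On $G\cap E$, the error is at most $4\eta$. Outside $E$, all the $V_k$ are recovered, no rejection occurs, and $\hat u=\hat u^\circ$. Adding the contributions and using Lemma 2 gives

$$
\sup_{|\mu|\le A}\mathbb E(\hat\mu-\mu)^2\le\frac{1+o(1)}{B\ell\,\bar I}+o(1/n)=\frac{B+1}{B}\cdot\frac{1+o(1)}{n\bar I}. \tag{22}
$$

Let $n\to\infty$, then $B\to\infty$, and finally $\bar I\to\mathcal I_N(\log N-R)$. This proves Theorem 1(a).

### C. Adaptive estimation with a limited number of thresholds

If $\rho=0$, use the scheme of Sec. IV-A with a fixed quantizer having finitely many thresholds and FI arbitrarily close to $I_N$. It is admissible for large $n$, since $K_n\to\infty$. This gives (11) at $\rho=0$.

Suppose now that $\rho>0$. Each quantizer of Sec. IV-B has a bounded number of thresholds per grid cell and is constant on either side of the clipping interval. On a range $[-A,A]$, it therefore has $O(A)$ thresholds.

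Fix $0<\rho'<\rho$ and apply Lemma 3 with $A'=e^{n\rho'}$. Except on an event contributing $o(1/n)$ to the MSE, this leaves a known interval containing $\mu$, of half-width $A''=e^{n\rho'}+2nT$. The number of remaining samples is

$$
n'=\varphi'n+o(n),\qquad \varphi'=1-\frac{R-\rho'}{\log N}.
$$

Run the scheme of Sec. IV-B on this interval with these samples. It uses $O(A'')\le K_n$ thresholds. Its range exponent is $\rho'/\varphi'$, and

$$
\log N-\frac{\rho'}{\varphi'}=\frac{\log N-R}{\varphi'}>0 .
$$

By (22), effective FI arbitrarily close to $\varphi'\mathcal I_N((\log N-R)/\varphi')$ is attainable. Letting $\rho'\uparrow\rho$ proves Theorem 1(c).

## V. Conclusions

For a known noise density satisfying (1), we determined the exact asymptotic error of adaptively quantized location estimation on a range of exponent $R<\log N$. The range acts as an entropy constraint on the quantizer, even though all messages have fixed length. The optimal bounded-range performance is preserved exactly up to the entropy deficit $R_N$. For generalized Gaussian noise with $\beta>1/2$ and $\beta\ne1$, this deficit converges to the divergence from the noise density to the optimal interval density of [1].

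The gain has a precise cost in complexity. With interval quantizers, or with subexponentially many thresholds, it is asymptotically optimal to localize first and refine afterwards. Combining the tasks profitably requires exponentially many thresholds, with the trade-off given by (11).

The lower bound (6) holds for every sample size, but the constructions are asymptotic and use feedback without a rate constraint. The second-order terms, the exact constant without feedback, and the extension to vector parameters are not determined here.
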